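# Asymptotically Efficient Rules in Multiple-Play Bandit Problems with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Setup

Let $X(1),X(2),\dots$ be iid random vectors in $R^N$ with unknown law $P$. The coordinate $X^j(t)$ is the reward of *arm* $j$ at time $t$. The marginal law of each arm belongs to a known family $\{F_\theta:\theta\in\Theta\}$ with finite means $\mu(\theta)$. Arm $j$ has unknown parameter $\theta_j$ and mean $\mu_j=\mu(\theta_j)$.

Nothing is assumed about the dependence between the arms. A *configuration* is any law $P$ on $R^N$ whose marginals lie in the family.

Fix $1\le m<N$, and let $\mathcal A$ be the collection of sets of $m$ arms. At time $t$ a rule $\Phi$, possibly randomized, uses its past observations to select a set $A\in\mathcal A$. It observes $X^A(t)=(X^j(t))_{j\in A}$, whose law we denote by $P_A$, and it receives the sum of these rewards. The *gap* of $A$ is

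$$\Delta_A=\max_{A'\in\mathcal A}\sum_{j\in A'}\mu_j-\sum_{j\in A}\mu_j .$$

If $T_A(t)$ counts the selections of $A$ up to time $t$, the *regret* is

$$R(t,P,\Phi)=\sum_{A}\Delta_A\,ET_A(t).$$

A rule is *uniformly good* if its regret is $o(t^\alpha)$ for every $\alpha>0$ and every configuration.

Order the arms so that $\mu_{\sigma(1)}\ge\dots\ge\mu_{\sigma(N)}$, and put $\mu_*=\mu_{\sigma(m)}$. Let $W$ be the set of *worst* arms, those with $d_j=\mu_*-\mu_j>0$. Then

$$\Delta_A=\sum_{j\in A\cap W}d_j+\sum_{i\notin A}(\mu_i-\mu_*)^+ . \tag{1}$$

For two laws $p,q$ write

$$D(p,q)=\int\log\frac{dp}{dq}\,dp,\qquad D^+(p,q)=\int\log^+\frac{dp}{dq}\,dp,$$

where $dp/dq\in[0,\infty]$ is the ratio of their densities relative to $p+q$. Put $I(\theta,\lambda)=D(F_\theta,F_\lambda)$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

For independent arms from a regular one-parameter family, Anantharam and Varaiya [1] showed that the best coefficient of $\log t$ in the regret is

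$$\sum_{j\in W}\frac{d_j}{I(\theta_j,\theta_{\sigma(m)})}. \tag{2}$$

They single out independence as their essential assumption. In the present model it is irrelevant when $m=1$, since two arms are never seen together. When $m>1$ it matters. A doubtful arm is observed alongside good arms whose laws are almost exactly known, and their fluctuations may explain part of its noise. To profit from this, however, a rule must learn the dependence, and it must allow for having learned it wrongly.

We determine how much can be gained. Under three conditions on the marginal family, B1–B3 below, we construct one rule that attains the best coefficient of $\log t$ at every configuration. For the families of [1], taken with positive densities, this coefficient never exceeds (2), and it equals (2) for independent arms. It is never less than the number obtained from (2) by replacing $D$ with $D^+$. That value too is attained when $m\ge2$ and the marginals have no atoms.

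## Asymptotically efficient rules for dependent arms

The theory begins with Lai and Robbins [3], whose result for $m=1$ was extended to multiple plays in [1,2] and to larger families by Burnetas and Katehakis [4]. Later efficient rules for multiple plays [5,6] attain coefficients of the form (2), which depend only on the marginals. For $m=1$, Ramdas [7] has characterized the families with positive information numbers for which the lower bound can be attained. For correlated arms, [8,9] give regret bounds in terms of covariances, but not the exact coefficient.

Graves and Lai [10] gave a lower bound for general structured problems, and Theorem 1 is its form in our model. Rules attaining such bounds are known under regularity assumptions, such as a dominated model with well-behaved likelihoods, finitely many reward values, or a unique optimal action [10–13]. Our configurations have in general no common dominating measure, ties are allowed, and the coefficient is discontinuous in $P$. The contributions of this paper are Theorem 2, which attains the bound in this setting, and Theorems 3 and 4, which evaluate it.

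Let $\mathcal O$ consist of the sets with zero gap under $P$, and let $\mathcal N=\mathcal A\setminus\mathcal O$. An arm belongs to some member of $\mathcal O$ exactly when it is not worst. Let $\Lambda(P)$ be the set of configurations $Q$ such that $Q_A=P_A$ for all $A\in\mathcal O$ and some $j\in W$ has mean greater than $\mu_*$ under $Q$. For $w\in(0,\infty)^{\mathcal N}$ define

$$K(P,w)=\inf_{Q\in\Lambda(P)}\sum_{A\in\mathcal N}w_AD(P_A,Q_A),$$

$$c(P)=\inf\Big\{\sum_{A\in\mathcal N}w_A\Delta_A:\ K(P,w)\ge1\Big\}. \tag{3}$$

**Theorem 1.** For every uniformly good rule $\Phi$ and every configuration $P$,

$$\liminf_{t\to\infty}\frac{R(t,P,\Phi)}{\log t}\ge c(P).$$

Call a rule **asymptotically efficient** if $R(t,P,\Phi)/\log t\to c(P)<\infty$ for every $P$. To construct one, suppose that $\Theta$ is a metric space whose closed balls are compact, and write $|\theta|$ for the distance to a fixed point. We impose the following conditions.

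**B1.** $F_\theta$ is weakly continuous in $\theta$, and $\mu$ is upper semicontinuous. Each $F_\theta$ has a finite absolute moment of some order greater than 1.

**B2.** For each $i$, $\inf_{|\theta|\le i}I(\theta,\lambda)\to\infty$ as $|\lambda|\to\infty$. This is vacuous for compact $\Theta$.

**B3.** Suppose $\mu(\theta)<\mu(\lambda)$, $I(\theta,\lambda)<\infty$, and $\lambda$ is not a local maximum of $\mu$. Then for every $\eta>0$ there is $\lambda'$ with $\mu(\lambda')>\mu(\lambda)$ and $\int\log^+(dF_\lambda/dF_{\lambda'})\,dF_\theta<\eta$.

These conditions hold for the family of all laws on a compact subset of $R$, and for the family of all laws satisfying a fixed bound on an absolute moment of order greater than 1. Both families are weakly compact, and B3 follows by mixing in a small amount of a law with larger mean. The conditions also hold for Gaussian laws with $\theta=(\text{mean},\log\text{variance})$, and for Student location families with more than one degree of freedom.

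Call a family *classical* if it has positive densities $f(x,\theta)$, $\theta\in R$, and satisfies A1–A6 of [1]. This means that $\log f$ is concave in $\theta$, the variances are finite, $\mu$ is strictly increasing and right continuous, and $0<I(\theta,\lambda)<\infty$ for $\lambda>\theta$.

[Note: Classical families satisfy B1–B3. Weak continuity follows from Scheffé's theorem, and the rest of B1 is immediate. For B2, the positive lower semicontinuous functions $I(\theta,\theta\pm1)$ exceed some $\eta>0$ on $|\theta|\le i$. Convexity in $\lambda$ then gives $I(\theta,\lambda)\ge\eta|\lambda-\theta|$ for $|\lambda-\theta|\ge1$. For B3, concavity gives, for $0<s<1$,

$$\log^+\frac{f(x,\lambda)}{f(x,\lambda+s)}\le s\log^+\frac{f(x,\lambda)}{f(x,\lambda+1)} .$$

The right side is $F_\theta$-integrable because $I(\theta,\lambda)$ and $I(\theta,\lambda+1)$ are finite.]

The idea of the rule is to take a small pilot sample and then plan the cheapest experiment that would confirm the apparent winners. Substituting an estimate into (3) is not justified, because $c$ is discontinuous. We require instead that the experiment succeed for *all* data close to the pilot sample. Only lower semicontinuity of $D$ is then needed.

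Several ingredients are borrowed. The sequence of estimation, test and commitment is as in Dong and Ma [13]. Clipped means and a slowly growing hypothesis are used in [7]. The test is Hoeffding's multinomial test [14], applied to rounded data. The averaging of successive plans comes from [15,16].

*Epoch* $r$ consists of the times $e^{r-1}\le t<e^r$. In this epoch put

$$k=\lceil\log(r+1)\rceil,\qquad \varepsilon=1/k,\qquad a=\lceil\sqrt r\rceil,\qquad b=r^2 .$$

Let $\rho_r\to\infty$ be the sequence of Lemma 2 below. It depends only on the marginal family.

To *round* a number, clip it to $[-k,k]$ and move it at random to an adjacent multiple of $1/k$, preserving the clipped value in expectation. The coordinates of a vector are rounded independently. Let $[p]$ be the law obtained by rounding a vector of law $p$. Let $\hat P_A(n)=[p]$, where $p$ is the empirical law of the first $n$ observations of the set $A$. Distances $\|\cdot\|$ between laws on the grid are $\ell^1$ distances.

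An *$n$-estimate* of $\mu_j$ is the average reward of arm $j$ in the first $n$ observations of some set containing $j$, each reward being clipped to $[-r^{1/8},r^{1/8}]$. To *fill $A$ to $n$* is to select $A$ until it has been selected at least $n$ times since time 1. Ties and other unspecified choices are resolved in a fixed order.

In epoch $r$ the rule proceeds as follows.

1. Fill every set to $a$. From $a$-estimates of the $N$ means compute estimated gaps $\tilde\Delta_A$. Put $\tilde{\mathcal O}=\{A:\tilde\Delta_A\le2m\varepsilon\}$. The arms belonging to members of $\tilde{\mathcal O}$ are the *contenders*.

2. Fill every member of $\tilde{\mathcal O}$ to $b$. The *leaders* are the $m$ contenders with the largest $b$-estimates, and $\hat\mu$ is the least of their estimates. Let $\mathcal H$ be the set of configurations whose parameters all satisfy $|\lambda_j|\le\rho_r$ and in which some noncontender has mean greater than $\hat\mu+\varepsilon$.

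3. A *plan* is a vector $n\in\{a,\dots,b\}^{\mathcal A}$ with $n_A=b$ on $\tilde{\mathcal O}$. Given laws $p=(p_A)$ on the grid, say that $(n,p)$ *rejects* if
$$\sum_{A\in\mathcal A}n_AD(p_A,[Q_A])>r+\sqrt r\quad\text{for every }Q\in\mathcal H .$$
A plan $n$ is *safe* if $(n,p)$ rejects whenever $\|p_A-\hat P_A(a)\|\le2\varepsilon$ for all $A$. Let $u^r$ minimize $\sum_{A\notin\tilde{\mathcal O}}\tilde\Delta_An_A$ among the safe plans. If there is none, put $u^r\equiv b$.

4. Put $x^r=\sum_{s\le r}u^s/s$. For integers $a\le z\le b$ consider the plan with
$$n_A=\min(b,\lceil x^r_A\rceil+z),\qquad A\notin\tilde{\mathcal O}.$$
Let $z_r$ be the least $z$ for which this plan is safe, or $b$ if there is none. Fill each $A$ to the resulting $n_A$.

5. (a) If $(n,(\hat P_A(n_A))_A)$ rejects, select the leaders for the rest of the epoch.

   (b) Otherwise fill every set to $b$, and select the $m$ arms with the largest $b$-estimates for the rest of the epoch.

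Filling takes at most $|\mathcal A|b$ instants. In the finitely many epochs shorter than this, select arbitrary sets and put $u^r\equiv b$.

**Theorem 2.** Suppose B1–B3 hold. Then for this rule

$$\lim_{t\to\infty}\frac{R(t,P,\Phi)}{\log t}=c(P)<\infty$$

at every configuration $P$, whatever the dependence between the arms and whatever the ties between their means.

## The effect of dependence

Let $S=\{\sigma(1),\dots,\sigma(m-1)\}$, and write $Sj$ for $S\cup\{j\}$. For a worst arm $j$ define

$$I_j=\inf_{\mu(\lambda)>\mu_*}D(F_{\theta_j},F_\lambda),\qquad I_j^+=\inf_{\mu(\lambda)>\mu_*}D^+(F_{\theta_j},F_\lambda),$$

$$J_j=\inf\{D(P_{Sj},H):\ H_S=P_S,\ H_j=F_\lambda,\ \mu(\lambda)>\mu_*\}.$$

Here $H$ ranges over laws on $R^{Sj}$. Thus $J_j$ is the information in an observation of arm $j$ made alongside the $m-1$ best arms, when their joint law is known.

For a classical family, the two divergences in the first line are convex and finite for $\lambda\ge\theta_j$, and they vanish at $\theta_j$. Both infima therefore equal the values at $\lambda=\theta_{\sigma(m)}$. In particular $\sum_{j\in W}d_j/I_j$ is (2).

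**Theorem 3.** Suppose B1 and B2 hold. For every configuration, $0<I_j\le J_j\le I_j^+$ for all $j\in W$, and

$$\sum_{j\in W}\frac{d_j}{I_j^+}\ \le\ c(P)\ \le\ \sum_{j\in W}\frac{d_j}{J_j}\ \le\ \sum_{j\in W}\frac{d_j}{I_j}. \tag{4}$$

(a) If each worst arm is independent of the vector of all other arms, then $c(P)=\sum d_j/I_j$.

(b) If each worst arm is almost surely a function of $X^S$, then $c(P)=\sum d_j/I_j^+$.

(c) If $m\ge2$ and $\mu_{\sigma(m-1)}-\mu_*\ge d_j\sqrt{2/J_j}$ for all $j\in W$, then $c(P)=\sum d_j/J_j$.

(d) Suppose the family is classical and, for some $j\in W$,
$$E\left[\frac{f(X^j,\theta_{\sigma(m)})}{f(X^j,\theta_j)}\,\Big|\,X^S\right]$$
is not almost surely 1. Then $c(P)$ is strictly less than (2).

So independence is the least favorable form of dependence, and not knowing that the arms are independent costs nothing to first order. For Bernoulli arms, (d) says that any dependence between a worst arm and $X^S$ lowers the coefficient. If $m\ge2$ and the law of arm $\sigma(1)$ has no atoms, case (b) arises when all arms are quantile transforms of one uniform variable. For such marginals neither outer bound in (4) can be improved.

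As an example take $F_\theta=N(\theta,1)$. With $Z$ standard normal,

$$I_j=d_j^2/2,\qquad I_j^+=E(d_j^2/2+d_jZ)^+\ge d_j/\sqrt{2\pi}.$$

A worst arm contributes $2/d_j$ to $c(P)$ when the arms are independent. If $m\ge2$ and all arms share the same noise, it contributes at most $\sqrt{2\pi}$, however small $d_j$ is. The condition in (c) holds for every dependence once $\mu_{\sigma(m-1)}-\mu_*\ge2$.

For jointly Gaussian arms with small gaps, (3) reduces to a finite-dimensional problem. Fix a positive definite correlation matrix $\Sigma$ and a vector $\theta$ of means with $W\neq\emptyset$. Let $d_j$ and $\Delta_A$ refer to these means. Pad the inverse of the submatrix $\Sigma_A$ with zeros to size $N\times N$, and let $G_A$ be its $W\times W$ block. Put $G(w)=\sum_{A\in\mathcal N}w_AG_A$ and

$$\gamma=\inf\Big\{\sum_{A\in\mathcal N}w_A\Delta_A:\ w>0,\ \ (G(w)^{-1})_{jj}\le d_j^2/2\ \text{ for all }j\in W\Big\}.$$

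**Theorem 4.** Let the marginal family be $N(\cdot,1)$, with all joint laws allowed as configurations, and let $P^\delta=N(\delta\theta,\Sigma)$. Then $\delta\,c(P^\delta)\ge\gamma$ for every $\delta>0$, and $\delta\,c(P^\delta)\to\gamma$ as $\delta\to0$. Moreover,

$$\gamma\le\sum_{j\in W}\frac{2\,\mathrm{Var}(X^j\mid X^S)}{d_j}.$$

## Proofs

We use the chain rule, the data processing inequality and Pinsker's inequality for $D$. We also use two facts from [17, Lemma 1.4.3]. First, $D$ is jointly lower semicontinuous under weak convergence. Second, $D(p,q)\ge E_pg-\log E_qe^g$ for bounded measurable $g$.

**Proof of Theorem 1.** This is the standard change of measure, in the form given in [18]. Take $Q\in\Lambda(P)$ with all $D(P_A,Q_A)$ finite. Every member of $\mathcal O$ contains an arm of mean $\mu_*$ and omits all worst arms, so it has a positive gap under $Q$.

Let $E_t$ be the event that members of $\mathcal O$ are selected at least $t/2$ times by time $t$. By Markov's inequality, $P(E_t)\to1$ and $Q(E_t)=o(t^{\alpha-1})$ for every $\alpha>0$. The chain rule and data processing give

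$$\sum_{A\in\mathcal N}ET_A(t)\,D(P_A,Q_A)\ge P(E_t)\log\frac1{Q(E_t)}-\log2\ge(1-o(1))\log t. \tag{5}$$

Suppose the lower limit in the theorem is finite. Along a subsequence attaining it, $ET_A(t)/\log t\to w_A$ for all $A\in\mathcal N$. Add $\eta>0$ to each coordinate of $w$. Then $K(P,w+\eta)\ge1$, because (5) handles the alternatives with finite divergences and the others give an infinite sum. Let $\eta\to0$. ∎

The following conditional form of the maximal coupling changes one arm and leaves the others alone.

**Lemma 1.** Let $P$ be a law on $R^N$, let $j$ be an arm, and let $V$ be a set of other arms, possibly empty. Let $H$ be a law on $R^{Vj}$ with $H_V=P_V$, and put $h=\min(1,dH/dP_{Vj})$. There is a law $Q$ on $R^N$ such that $Q_{Vj}=H$, $Q\ge hP$, and $Q$ agrees with $P$ on the arms other than $j$. In particular, $D(P_A,Q_A)\le D^+(P_{Vj},H)$ for every $A$.

*Proof.* The nonnegative measures $(1-h)P_{Vj}$ and $H-hP_{Vj}$ have the same marginal on $V$. Draw $X$ from $P$ and keep it with probability $h(X^{Vj})$. Otherwise redraw its $j$th coordinate from the conditional law, given $X^V$, of the second measure. The resulting law $Q$ has the three stated properties. Finally, $D(P_A,Q_A)\le D(P,Q)\le-E_P\log h=D^+(P_{Vj},H)$. ∎

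We prove Theorem 3 next, since Theorem 2 needs the finiteness of $c(P)$.

**Proof of Theorem 3.** Suppose $I_j=0$. By B2 a minimizing sequence has a limit point $\lambda$, and lower semicontinuity gives $F_\lambda=F_{\theta_j}$. But $\mu(\lambda)\ge\mu_*>\mu_j$ by B1, a contradiction. Data processing gives $I_j\le J_j$.

Apply Lemma 1 with $V=\emptyset$ and $H=F_\lambda$, where $\mu(\lambda)>\mu_*$. We obtain $Q\in\Lambda(P)$ whose divergence is zero on sets omitting $j$ and at most $D^+(F_{\theta_j},F_\lambda)$ on the others. Hence $J_j\le I_j^+$, and every $w$ feasible in (3) has $\sum_{A\ni j}w_A\ge1/I_j^+$. With (1) this proves the first inequality in (4).

For the second, give each set $Sj$, $j\in W$, the weight $1/J_j+\eta$, and give the other sets weight $\eta$. These weights are feasible, because $Q_S=P_S$ for all $Q\in\Lambda(P)$. Since $\Delta_{Sj}=d_j$, the inequality follows as $\eta\to0$.

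(a) Replace arm $j$ by an independent arm of law $F_\lambda$. The divergence is $I(\theta_j,\lambda)$ on sets containing $j$ and zero on the others. So feasible weights have $\sum_{A\ni j}w_A\ge1/I_j$, and (1) gives the claim.

(b) Take $H$ as in the definition of $J_j$, and let $\ell=dH/dP_{Sj}$, so that $\ell P_{Sj}\le H$. Taking marginals gives

$$E[\ell\mid X^S]\le1,\qquad E[\ell\mid X^j]\le\frac{dF_\lambda}{dF_{\theta_j}}(X^j).$$

Under $P$ the variable $\ell$ is a function of $X^S$, so $\ell\le1$ almost surely. By Jensen's inequality,

$$D(P_{Sj},H)=-E\log\ell\ \ge\ -E\log E[\ell\mid X^j]\ \ge\ D^+(F_{\theta_j},F_\lambda).$$

Thus $J_j=I_j^+$, and (4) gives the claim.

(c) Put $g=\mu_{\sigma(m-1)}-\mu_*$. For each $j$ with $J_j<\infty$ choose an admissible $H$ for which $D_j=D(P_{Sj},H)$ is close to $J_j$. Since $\log^+y\le(y-1)^+$, the difference $D^+-D$ is at most the total variation distance. Pinsker's inequality therefore gives $D^+(P_{Sj},H)\le D_j+\sqrt{D_j/2}$.

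By Lemma 1 with $V=S$, feasible weights satisfy

$$1\le D_j\sum_{A\ni j}w_A+\sqrt{D_j/2}\sum_{A\ni j,\ A\not\supset S}w_A .$$

Multiply by $d_j/D_j$, use $d_j/\sqrt{2D_j}\le g/2$, and sum over these $j$:

$$\sum_j\frac{d_j}{D_j}\le\sum_{A\in\mathcal N}w_A\Big(\sum_{j\in A\cap W}d_j+\frac g2\,|A\cap W|\,1\{A\not\supset S\}\Big).$$

If $A\not\supset S$, then $|A\cap W|\le|S\setminus A|+1\le2|S\setminus A|$. By (1) the expression in parentheses is at most $\Delta_A$. Let $D_j\to J_j$.

(d) Suppose $J_j=I_j$, and take a minimizing sequence of laws $H$. The function $I(\theta_j,\cdot)$ is strictly increasing to the right of $\theta_j$, so the corresponding parameters $\lambda$ tend to $\theta_{\sigma(m)}$. The sequence is then tight. A limit point $H$ has $H_S=P_S$, $H_j=F_{\theta_{\sigma(m)}}$ and $D(P_{Sj},H)\le I_j$.

By the chain rule, $H$ and $P_{Sj}$ have the same conditional law given $X^j$. Hence $H$ has density $f(X^j,\theta_{\sigma(m)})/f(X^j,\theta_j)$ relative to $P_{Sj}$. Now $H_S=P_S$ contradicts the hypothesis. So $J_j>I_j$, and (4) gives the claim. ∎

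Theorem 2 needs three more lemmas. Note first that if laws $p_r$ converge weakly to $p$, then so do their roundings $[p_r]$ in epoch $r$. Indeed, outside an event of vanishing probability, rounding moves each coordinate by at most $1/k$.

**Lemma 2.** There is a sequence $\rho_r\to\infty$ with the following property. Fix $\theta$. For $r$ in an infinite set, let $|\lambda_r|\le\rho_r$ and let $q_r$ be a law on the grid with $\|q_r-[F_\theta]\|\le3\varepsilon$. If $D(q_r,[F_{\lambda_r}])$ is bounded, then $|\lambda_r|$ is bounded.

*Proof.* By B2, for each positive integer $i$ there is $R_i$ such that $I(\theta,\lambda)>i$ whenever $|\theta|\le i$ and $|\lambda|\ge R_i$. Call an integer $\rho\ge0$ admissible in epoch $r$ if, for all $1\le i\le\rho$,

$$D(q,[F_\lambda])>i\quad\text{whenever}\quad|\theta|\le i,\quad R_i\le|\lambda|\le\rho,\quad\|q-[F_\theta]\|\le3\varepsilon .$$

Each fixed $\rho$ is admissible for all large $r$. Otherwise compactness, B1 and lower semicontinuity would produce $i$, $|\theta|\le i$ and $|\lambda|\ge R_i$ with $I(\theta,\lambda)\le i$.

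Let $\rho_r$ be the largest admissible integer not exceeding $r$. Given the sequences in the statement, take $i$ larger than $|\theta|$ and than all the divergences. Then $|\lambda_r|<R_i$ as soon as $\rho_r\ge i$. ∎

From now on $P$ is fixed. We may generate the observations from independent infinite sequences, one for each set $A$, with iid terms of law $P_A$. This leaves the law of the history unchanged, and it defines all estimates whether or not the rule observes them.

[Remark: The rule is measurable. For a given plan and given contenders, the values of $\hat\mu$ and of the grid laws for which rejection fails, or safety fails, form a projection of a $\sigma$-compact set.]

Call epoch $r$ *reliable* if every $b$-estimate is within $\varepsilon$ of its mean $\mu_j$ and

$$\sum_An_AD(\hat P_A(n_A),[P_A])\le r+\sqrt r\quad\text{for all }n\in\{1,\dots,b\}^{\mathcal A}. \tag{6}$$

Call it *good* if, in addition, every $a$-estimate is within $\varepsilon$ of its mean $\mu_j$ and $\|\hat P_A(n)-[P_A]\|\le\varepsilon$ for all $A$ and all $a\le n\le b$.

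**Lemma 3.** We have $\sum_re^r\Pr\{r\text{ is not reliable}\}<\infty$, and $\Pr\{r\text{ is not good}\}=O(r^{-q})$ for every $q$.

*Proof.* By the moment condition, the bias caused by clipping is bounded by a constant times a negative power of $r$. It is therefore eventually less than $\varepsilon/2$. By Hoeffding's inequality an $n$-estimate then errs by more than $\varepsilon$ with probability at most

$$2\exp\{-n\varepsilon^2/(8r^{1/4})\}.$$

This is $O(e^{-2r})$ for $n=b$, and $O(r^{-q})$ for $n=a$.

The grid for a set has $M=(2k^2+1)^m$ points. Each coordinate of $\hat P_A(n)$ is an average of $n$ iid variables in $[0,1]$. Hence

$$\Pr\{\|\hat P_A(n)-[P_A]\|>\varepsilon\}\le2M\exp(-2n\varepsilon^2/M^2).$$

The sum of these bounds over $a\le n\le b$ is $O(r^{-q})$.

It remains to treat (6). Actually round $n$ observations of $A$, and let $\pi$ be the resulting empirical law. It has at most $(n+1)^M$ possible values, and a value $\pi$ has probability at most $\exp\{-nD(\pi,[P_A])\}$ [19, Section 11.1]. The conditional mean of $\pi$ given the unrounded observations is $\hat P_A(n)$. Since $\exp\{nD(\cdot,[P_A])\}$ is convex, Jensen's inequality yields

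$$E\exp\{nD(\hat P_A(n),[P_A])\}\le(n+1)^M .$$

By independence of the sequences, Markov's inequality and a union bound, (6) fails with probability at most

$$(b+1)^{(M+1)|\mathcal A|}e^{-r-\sqrt r}=e^{-r-\sqrt r+o(\sqrt r)} .$$

This proves both claims. ∎

In every sufficiently late good epoch, $\tilde{\mathcal O}=\mathcal O$, the noncontenders are exactly the worst arms, and

$$|\hat\mu-\mu_*|\le\varepsilon,\qquad|\tilde\Delta_A-\Delta_A|\le2m\varepsilon. \tag{7}$$

**Lemma 4.** Each of the following holds in all good epochs beyond a deterministic index, which may depend on $Q$ or $w$.

(a) Given $Q\in\Lambda(P)$, every safe plan satisfies $\sum_{A\in\mathcal N}n_AD(P_A,Q_A)\ge r$.

(b) Given $w>0$ with $K(P,w)>1$, every plan with $n_A\ge rw_A$ for all $A\in\mathcal N$ is safe.

*Proof.* (a) By (7) and $\rho_r\to\infty$, eventually $Q\in\mathcal H$. In the definition of safety we may take $p_A=[P_A]$. The terms with $A\in\mathcal O$ vanish, and data processing gives the claim.

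(b) Suppose the assertion fails for infinitely many $r$. For these $r$ there are laws $p^r_A$ with $\|p^r_A-[P_A]\|\le3\varepsilon$ and configurations $Q^r$ such that

$$\sum_{A\in\mathcal N}w_AD(p^r_A,[Q^r_A])+r\sum_{A\in\mathcal O}D(p^r_A,[Q^r_A])\le1+r^{-1/2}. \tag{8}$$

The parameters of $Q^r$ satisfy $|\lambda^r_i|\le\rho_r$. By (7), $\mu(\lambda_j^r)>\mu_*$ for some worst arm $j$, which we may take to be the same for all these $r$.

The divergences in (8) are bounded. Passing to single coordinates and using Lemma 2, we see that the parameters are bounded. Along a subsequence, $\lambda_i^r\to\lambda_i$ for every $i$. The laws $Q^r$ are then tight, so along a further subsequence they converge to a configuration $Q$ with marginals $F_{\lambda_i}$. Also $p_A^r\to P_A$ weakly. Lower semicontinuity in (8) gives

$$Q_A=P_A\quad(A\in\mathcal O),\qquad\sum_{A\in\mathcal N}w_AD(P_A,Q_A)\le1. \tag{9}$$

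By B1, $\mu(\lambda_j)\ge\mu_*$. If the inequality is strict, then $Q\in\Lambda(P)$, which contradicts $K(P,w)>1$.

Otherwise $\lambda_j$ is not a local maximum of $\mu$, since $\mu(\lambda^r_j)>\mu_*=\mu(\lambda_j)$. Also $I(\theta_j,\lambda_j)<\infty$ by (9). Take $\lambda'$ from B3, and apply Lemma 1 to $Q$ with $V=\emptyset$ and $H=F_{\lambda'}$. The resulting law $Q'$ belongs to $\Lambda(P)$.

On sets omitting $j$, $Q'$ agrees with $Q$. On the other sets, $Q'_A\ge h(x^j)Q_A$ with $h=\min(1,dF_{\lambda'}/dF_{\lambda_j})$. Therefore

$$D(P_A,Q'_A)\le D(P_A,Q_A)-\int\log h\,dF_{\theta_j}\le D(P_A,Q_A)+\eta .$$

So $K(P,w)\le1+\eta\sum w_A$ for every $\eta>0$, again a contradiction. ∎

**Proof of Theorem 2.** We treat separately the selections made while filling and those made for the rest of an epoch.

Consider a reliable epoch so late that $|\theta_j|\le\rho_r$ for all $j$ and $2\varepsilon$ is less than every nonzero difference of means. In case 5(a), (6) shows that $P\notin\mathcal H$. Thus every noncontender has mean at most $\hat\mu+\varepsilon$. The same is true of contenders that are not leaders, while every leader has mean at least $\hat\mu-\varepsilon$. The leaders therefore form an optimal set. In case 5(b) the selected set is optimal by the accuracy of the estimates. By Lemma 3, the selections made outside filling have finite total expected regret.

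Let $Y_r$ be the sum of the gaps of all selections made while filling in epochs $1,\dots,r$. We show that

$$\limsup EY_r/r\le c(P). \tag{10}$$

Theorem 3 gives $c(P)<\infty$, so we can fix $w^0$ with $K(P,w^0)>1$. Choose a large deterministic $r_0$. Let $\tau$ be the maximum of $r_0$ and the indices of the epochs that are not good. Lemma 3 gives $E\tau^2<\infty$.

For $r>\tau$, Lemma 4(b) shows that the plan equal to $\lceil rw^0_A\rceil$ on $\mathcal N$ is safe. So is the plan of step 4 with $z=\lceil r\max_Aw^0_A\rceil$. (If $\mathcal N$ is empty there is nothing to prove.) By (7) and the minimality of $u^r$, there is a deterministic $C$ such that

$$u^r_A\le Cr\quad(A\in\mathcal N),\qquad z_r\le Cr\qquad\text{for }r>\tau. \tag{11}$$

In these epochs the plan used is safe, and $\|\hat P_A(n_A)-\hat P_A(a)\|\le2\varepsilon$. Hence case 5(b) does not occur.

The number of times a set is selected while filling is at most the largest level to which it has been filled. Since $x^r$ increases with $r$, we have for $r>\tau$

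$$Y_r\le\sum_{A\in\mathcal N}\Delta_A\Big(\tau^2+x^r_A+1+\max_{\tau<s\le r}z_s\Big). \tag{12}$$

Also $x^r_A\le\tau^2+Cr$ on $\mathcal N$, and no level exceeds $\tau^2$ up to epoch $\tau$. Thus $Y_r/r$ is bounded, for all $r$, by a constant times the integrable variable $1+\tau^2$. By Fatou's lemma it suffices to prove $\limsup Y_r/r\le c(P)$ on each sample path with $\tau<\infty$.

Fix such a path. For any $w$ with $K(P,w)>1$, the plan equal to $\lceil rw_A\rceil$ on $\mathcal N$ is eventually safe. By scaling, the infimum (3) is unchanged if restricted to such $w$. The minimality of $u^r$ and (7) now give $\limsup\sum_{\mathcal N}\Delta_Au^r_A/r\le c(P)$. Averaging over epochs,

$$\limsup\sum_{A\in\mathcal N}\Delta_Ax^r_A/r\le c(P). \tag{13}$$

It remains to prove that $z_r=o(r)$. Suppose that $z_r>3\eta r$ along a subsequence, for some $\eta>0$. By (13) we may assume that $x^r_A/r\to w_A\ge0$ on $\mathcal N$ along this subsequence.

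Take $Q\in\Lambda(P)$ with finite divergences. Lemma 4(a) gives $\sum_{\mathcal N}(u^s_A/s)D(P_A,Q_A)\ge1$ for all large $s$. Averaging gives $\sum_{\mathcal N}w_AD(P_A,Q_A)\ge1$. Consequently $K(P,w+\eta)\ge1$.

The vector $w+2\eta$ dominates $w+\eta$ multiplied by a constant greater than 1, so $K(P,w+2\eta)>1$. By Lemma 4(b), the plan of step 4 with $z=\lfloor3\eta r\rfloor$ is eventually safe along the subsequence. This contradicts the minimality of $z_r$.

Now (12) and (13) prove (10). Time $t$ belongs to epoch $\lfloor\log t\rfloor+1$, so $\limsup R(t,P,\Phi)/\log t\le c(P)<\infty$ for every $P$. The rule is therefore uniformly good, and Theorem 1 supplies the matching lower limit. ∎

**Proof of Theorem 4.** For $w>0$ the matrix $G(w)$ is positive definite, and

$$\inf_{v_j>d_j}\tfrac12v^TG(w)v=\frac{d_j^2}{2(G(w)^{-1})_{jj}}. \tag{14}$$

Shift the means of the worst arms in $P^\delta$ by $\delta v$, where $v_j>d_j$ for some $j$. This gives a member of $\Lambda(P^\delta)$ with divergences $\delta^2v^TG_Av/2$. By (14), if $w$ is feasible for $c(P^\delta)$, then $\delta^2w$ is feasible for $\gamma$. The gaps of $P^\delta$ are $\delta\Delta_A$, so $\delta\,c(P^\delta)\ge\gamma$.

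Conversely, fix $w$ feasible for $\gamma$ and fix $\eta>0$. We claim that $(1+\eta)w/\delta^2$ is feasible for $c(P^\delta)$ when $\delta$ is small. Suppose some $Q\in\Lambda(P^\delta)$ violates its constraint. Then all its divergences are $O(\delta^2)$. Its means differ from those of $P^\delta$ by a vector $\delta v$ supported on $W$, with $v_j>d_j$ for some $j$. Passing to single coordinates shows that $v=O(1)$. Here and below the constants do not depend on $Q$.

For $A\in\mathcal N$ put

$$Z=\delta\,v_A^T\Sigma_A^{-1}(X^A-\delta\theta_A),\qquad s=\delta^2v^TG_Av .$$

Under $P^\delta$, $Z$ has law $N(0,s)$. Under $Q$, it has mean $s$, and $E_Q|Z|^3=O(\delta^3)$ because the marginals are Gaussian. Let $\bar Z$ be $Z$ clipped to $[-\frac12,\frac12]$, so that $|Z-\bar Z|\le4|Z|^3$. The variational inequality with $g=\log(1-\bar Z)$ gives

$$D(P^\delta_A,Q_A)\ge E_{P^\delta}\log(1-\bar Z)+E_Q\bar Z=-s/2+s+O(\delta^3).$$

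By (14) the weighted sum of the divergences is at least $1+\eta-O(\delta)$, a contradiction for small $\delta$. This proves the claim, and hence $\limsup\delta\,c(P^\delta)\le\gamma$.

Finally, the only nonzero entry of $G_{Sj}$ is $1/\mathrm{Var}(X^j\mid X^S)$, in position $(j,j)$. Give $Sj$ the weight $2\,\mathrm{Var}(X^j\mid X^S)/d_j^2$ and let the other weights tend to zero. This gives the bound on $\gamma$. ∎

## Final remarks

The rule of [1] explores by displacing only the weakest of its leaders. With dependent arms this can lose an arbitrarily large factor, so some separation is needed in Theorem 3(c). Take $N=3$, $m=2$ and the family $N(\theta,1)$. Let $X^1\sim N(\delta,1)$ be independent of $X^2\sim N(0,1)$, and let $X^3=X^2-\delta$.

Every alternative has divergence at least $\delta^2/2$ on $\{1,3\}$. By the argument for Theorem 3(b), it has divergence at least $I_3^+$ on $\{2,3\}$. Lemma 1 with $V=\emptyset$ and $H=N(\lambda,1)$, $\lambda\downarrow0$, approaches both values at once. Hence

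$$c(P)=\min\{2/\delta,\ 2\delta/I_3^+\}\to2\sqrt{2\pi}\qquad(\delta\to0).$$

By (5), a uniformly good rule that omits the best arm only $o(\log t)$ times in expectation has regret at least $(2/\delta-o(1))\log t$ here.

The discontinuity of $c$ is already present for Gaussian marginals with $m\ge2$ and $W\ne\emptyset$. Let $U$ be uniform, and let arm $\sigma(i)$ be the quantile transform of the fractional part of $n^{i-1}U$. These configurations attain the left end of (4). As $n\to\infty$ they converge weakly to the independent configuration, which attains the right end.

Theorem 2 does not require the concavity condition A5 of [1]. Some restriction on the family is needed even for $m=1$, see [7], but we do not claim that B1–B3 are necessary. The result is asymptotic and retains independence over time. The rule searches over all sets of $m$ arms, and we have not shown that $c(P)$ can be attained with modest computation.
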